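# Securing the Value of a Drifting Game Alone: Optimal Dynamic Nash Equilibrium Regret against Arbitrary Opponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online saddle point problem for a single player who receives only first-order feedback and faces an arbitrary opponent. In $m\times n$ matrix games with unknown total variation $V_T$, this player can secure the sum of the game values up to $\widetilde O(mn(1+V_T))$. Earlier bounds of this type required the two players to cooperate. For games of fixed size, the minimax rate is $\widetilde\Theta(1+\min\{V_T,\sqrt{(1+P_T)V_T}\})$, where $P_T$ is the path length of the minimax strategies. For unrestricted convex-concave games in dimension $d\gtrsim\log T$, it is $\widetilde\Theta(\sqrt{dTV_T})$. The fast rate depends on cancellation between rounds: without it, $\Omega(\sqrt{TV_T})$ is unavoidable in $2\times2$ games. The fast rate is attainable in polynomial time when the opponent's strategies are observed. When they are hidden, a standard cryptographic assumption rules this out.

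**Keywords:** Online Saddle Point Problem · Dynamic Nash Equilibrium Regret · Temporal Variability · Arbitrary Opponent

## 1 Introduction

In the Online Saddle Point (OSP) problem [7], two players meet in a sequence of convex-concave games $f_1,\dots,f_T$ on $X\times Y$ that they do not know in advance. In round $t$, Player 1 picks $x_t$, Player 2 picks $y_t$, and Player 1 pays $f_t(x_t,y_t)$. Write
$$v_t=\min_{x}\max_{y}f_t(x,y),\qquad \rho(f,h)=\max_{x,y}|f(x,y)-h(x,y)|,\qquad V_T=\sum_{t=2}^T\rho(f_t,f_{t-1}).$$

We use two metrics.

1. The signed Nash equilibrium regret is $R_T=\sum_{t=1}^T\big(f_t(x_t,y_t)-v_t\big)$. Its absolute value is the dynamic Nash equilibrium regret, NE-Reg, of [23].
2. Its cancellation-free version is $R_T^+=\sum_{t=1}^T\big(f_t(x_t,y_t)-v_t\big)_+$.

Meng and Liu [18] bound NE-Reg and the duality gap by $\widetilde O(1+V_T)$ with a proximal point method. Their players update jointly and see the whole function $f_t$. They point out that independent implicit updates lose this bound, and they warn that NE-Reg can be small merely because its terms cancel.

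The value of a game is what a player can guarantee without help. We therefore ask:

> *Can one player, seeing only its own losses, ensure $R_T\le\widetilde O(1+V_T)$ against every opponent?*

The player's losses $f_t(\cdot,y_t)$ may change completely in every round even when $V_T=0$, so temporal variability bounds for online convex optimization [5] do not help. The opponent can also conceal a change in the game by avoiding the strategies it affects. The best guarantees we know of come from general no-regret methods. They are $O(\sqrt{(1+P_T)T})$ [22] and, by restarting as in [3], $O(\sqrt T+T^{2/3}V_T^{1/3})$.

**Table 1.** Results for one player against an arbitrary opponent. Here $V\ge1$ and $P$ bound $V_T$ and $P_T$. The theorems give the exact parameter ranges.

| Setting | Rate | Theorems |
|---|---|---|
| Matrix games of fixed size | $\widetilde\Theta(\min\{V,\sqrt{(1+P)V}\})$ | 2, 4 |
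| $m\times n$ games ($m\gtrsim\log n$ for the lower bound) | $\widetilde O(mnV)$ and $\Omega(\min\{nV,\sqrt{TV}\})$ | 2, 3 |
| All convex-concave games | $\widetilde\Theta(\sqrt{dTV})$ | 2, 4 |
| Polynomial time, $y_t$ observed | $\widetilde O(n^{3/2}V)$ | 5 |
| Polynomial time, $y_t$ hidden, $V=1$ | best exponent of $T$ is $1/2$ (conditional) | 6 |
| $R_T^+$ in $2\times2$ games | $\Omega(\sqrt{TV})$ | 1 |

**Contributions.** We answer the question affirmatively for matrix games and for every finite-dimensional Lipschitz family of games. The algorithm is deterministic and does not know $V_T$. Minimax strategies can jump under tiny changes of the game, so we track the *guarantee* that each candidate game offers, which is Lipschitz. Table 1 shows the limits of this result. In particular, the cancellation noticed in [18] is necessary for the fast rate.

**Related Work.** No-regret learning secures the value of a fixed game up to $O(\sqrt T)$ [11]. Regret relative to the value of a fixed game has been studied under noisy feedback [20], with instance-dependent polylogarithmic bounds in [17, 25] and a pure-strategy variant in [13]. The analysis in [16] adapts to a changing opponent in a fixed Markov game.

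For changing games, [6, 7] compare with the value of the summed game. The closest works are [18] and [23]. The latter proves a bound similar to our Theorem 4(b), with squared variation, when both players follow its algorithm. The convergence results of [2] also concern such self-play.

We borrow several tools. Our aggregation rule combines Prod [9], fixed share [12], and optimism with correction terms [10, 21]. Hierarchies of aggregators appear in algorithmic chaining [8] and metrical task systems [4]. Favoring models of good value goes back to [15]; see also [24]. Our hardness proof follows the cryptographic approach of [14].

## 2 Preliminaries

The horizon $T\ge2$ is known. Put $K=\lceil\log_2T\rceil$ and $\Gamma_D=(D+K)K^2$. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides powers of $\log T$.

We write $\Delta_n$ for the simplex, $1{:}n$ for $\{1,\dots,n\}$, and $\mu[g]$ for the mean of $g$ under $\mu$. For an interval $I$ of rounds, $\Pi_I(\theta)$ is the sum of $\|\theta_t-\theta_{t-1}\|$ over consecutive rounds of $I$. The variation $V_I$ is defined in the same way using $\rho$. We abbreviate $\Pi_{1:T}$ to $\Pi$.

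The rule **Agg** combines $N$ experts with rates $\lambda_i>0$. In round $t$ it receives hints $M_t\in\mathbb R^N$, outputs $q_t\in\Delta_N$, and then receives errors $E_t\in\mathbb R^N$. With $\pi_i=\lambda_i/(NT\max_j\lambda_j)$ and $w_1=\pi$, it sets
$$q_{t,i}=w_{t,i}\,e^{\lambda_i(z_t-M_{t,i})},\qquad w_{t+1,i}=q_{t,i}(1-\lambda_iE_{t,i})+\pi_i,$$
where $z_t$ is the unique number for which $q_t$ sums to one.

**Lemma 1.** *Suppose $\lambda_j|E_{t,j}|\le1/2$ for all $t,j$. Let $I$ be an interval, and suppose that $I$ starts at round 1 or that all rates are equal. Then for every $i$,*
$$\sum_{t\in I}\langle q_t,M_t+E_t\rangle\le\sum_{t\in I}\big(M_{t,i}+E_{t,i}+\lambda_iE_{t,i}^2\big)+\frac{3+\ln(2/\pi_i)}{\lambda_i}.$$

## 3 Main Results

We first fix the model, compare the two metrics, and state the lower bounds. The algorithms follow. All proofs are in the Technical Appendix.

### 3.1 Assumptions

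**Assumption 1.** The sets $X$ and $Y$ are compact and convex. The set $X$ lies in a $d$-dimensional normed space and has diameter at most 2. Each $f_t:X\times Y\to[-1,1]$ is continuous, convex-concave, and 1-Lipschitz in $x$.

**Assumption 2.** After round $t$, Player 1 observes $f_t(x_t,y_t)$ and a subgradient $g_t$ of $f_t(\cdot,y_t)$ at $x_t$ with $\|g_t\|_*\le1$.

Define $\ell_t(x)=f_t(x_t,y_t)+\langle g_t,x-x_t\rangle$ and $\varphi_t(x)=\max_yf_t(x,y)$. On $X$,
$$-3\le\ell_t\le f_t(\cdot,y_t)\le\varphi_t\le1.\tag{1}$$
Let $P_T$ be the least $\Pi(u)$ over sequences with $u_t\in\arg\min\varphi_t$.

In a *matrix game*, $X=\Delta_m$ with the $\ell_1$ norm, $Y=\Delta_n$, and $f_t=x^\top A_ty$ with $A_t\in[-1,1]^{m\times n}$. The feedback is $g_t=A_ty_t$, as in [23].

Our upper bounds hold even if $f_t$ and $y_t$ are chosen after $x_t$ is seen. Our lower bounds use sequences $(f_t,y_t)$ fixed before play.

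### 3.2 Discussion on Performance Metrics

Player 2's signed regret is $-R_T$. If each player separately bounds its own signed regret, then NE-Reg is bounded without any joint update.

One could respond to the cancellation example of [18] by replacing $R_T$ with $R_T^+$. For a lone player, this has a polynomial cost.

**Theorem 1 (Necessity of Cancellation).** *Let $4\le V\le T$. For every randomized algorithm, even one that observes $y_t$, there is a sequence of $2\times2$ games and opposing strategies with $V_T\le V$ and $\mathbb ER_T^+=\Omega(\sqrt{TV})$.*

To see why, suppose that a profitable row has gone unpunished for a long time. Either the punishing column has changed, or the opponent is waiting. The player can raise its stake geometrically, so that earlier gains cover an eventual punishment. The metric $R_T^+$ charges the punishment and ignores the gains.

### 3.3 Lower Bounds for the Signed Regret

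**Theorem 2 (Lower Bounds).** *Let $2\le V\le T$. For every randomized algorithm, even one that observes $y_t$, each of the following bounds holds on some sequence with $V_T\le V$.*

*(a) For any $P\ge0$, $\ \mathbb ER_T=\Omega(\min\{V,\sqrt{(1+P)V}\})$ in $2\times2$ games with $P_T\le P$.*

*(b) For any $n\ge2$, $\ \mathbb ER_T=\Omega(\min\{nV,\sqrt{TV}\})$ in matrix games with $O(\log n)$ rows and $n$ columns.*

*(c) If $4\lceil8\ln T\rceil\le d\le T/V$, then $\mathbb ER_T=\Omega(\sqrt{dTV})$ in games satisfying Assumptions 1 and 2 on a suitable $X$.*

### 3.4 Certificate Tracking

We allow a continuum of predictors.

**Property 1.** $\Theta$ is a compact set of diameter at most 2 in a $D$-dimensional normed space. Before round $t$, the player knows continuous functions $h_t^\theta:X\times Y\to[-1,1]$, for $\theta\in\Theta$, with $\rho(h_t^\theta,h_t^{\theta'})\le\|\theta-\theta'\|$.

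For matrix games, take $\Theta=[-1,1]^{m\times n}$ with the maximum norm, and $h_t^A=x^\top Ay$.

A *certificate* on $\Theta$ consists of a strategy $\xi_t:\Theta\to X$ and an announced loss $a_t:\Theta\to\mathbb R$, both known before round $t$, and an error $e_t:\Theta\to[-4,4]$ known afterwards. We require that $a_t$ be 1-Lipschitz, that $e_t$ be 2-Lipschitz, and that
$$\ell_t(\xi_t(\theta))\le a_t(\theta)+e_t(\theta).\tag{2}$$
The map $\xi_t$ need not be continuous.

With $\psi_t^\theta(x)=\max_yh_t^\theta(x,y)$, the *predictor certificate* is
$$\xi_t(\theta)\in\arg\min_X\psi_t^\theta,\qquad a_t(\theta)=\min_X\psi_t^\theta,\qquad e_t(\theta)=\max_{x\in X}\big(\ell_t(x)-\psi_t^\theta(x)\big)_+.\tag{3}$$
If $h_t^\theta=f_t$, then $a_t(\theta)=v_t$ and $e_t(\theta)=0$, whatever the opponent does.

---

**Algorithm 1: Certificate Tracking**

**Require:** a certificate on $\Theta$, and $\eta\in(0,1]$.

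**Initialize:** Level 0 has one node, the root, at any point of $\Theta$. For $k\in1{:}K$, the nodes of level $k$ form a maximal $2^{-k}$-separated subset of $\Theta$. The children of a level-$k$ node are all level-$(k+1)$ nodes within distance $3\cdot2^{-k}$ of it. Each node of level $k<K$ runs Agg on its children with the common rate $\lambda_k=\eta2^k/(192K)$. Put $\kappa_k=\frac\eta2(1+k/K)$.

**For** $t=1,\dots,T$:

1. For each leaf $\nu$ (a node of level $K$), let $\mu_t^\nu$ be the point mass at $\nu$.
2. From the bottom up, each other node $\nu$ feeds the hints $M_{t,i}=\mu_t^i[a_t]$ of its children to Agg, and sets $\mu_t^\nu=\sum_iq_{t,i}\mu_t^i$.
3. Let $\mu_t$ be the root's distribution. Output $\mu_t[\xi_t]$ and observe $e_t$.
4. Each node of level $k<K$ takes the smallest interval containing the values of $e_t$ on its descendant leaves. Let $b$ be the point of this interval closest to 0. The node feeds Agg the errors $E_{t,i}=\mu_t^i\big[e_t-b+\kappa_k|e_t-b|\big]$.

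---

**Lemma 2.** *For every interval $I$ and every sequence $\theta_t\in\Theta$, Algorithm 1 satisfies*
$$\sum_{t\in I}\mu_t\Big[a_t+e_t+\frac\eta2|e_t|\Big]\le\sum_{t\in I}\big(a_t+e_t+\eta|e_t|\big)(\theta_t)+O\Big(\frac{\Gamma_D(1+\Pi_I(\theta))}{\eta}\Big).$$

**Theorem 3 (Performance of Algorithm 1).** *Under Assumptions 1 and 2 and Property 1, play the output of Algorithm 1 with certificate (3) and $\eta=1$. For every interval $I$ and every sequence $\theta_t\in\Theta$,*
$$\sum_{t\in I}\big(f_t(x_t,y_t)-v_t\big)\le3\sum_{t\in I}\rho(f_t,h_t^{\theta_t})+O\big(\Gamma_D(1+\Pi_I(\theta))\big).$$
*In matrix games, the left side is therefore at most $O\big((mn+\log T)\log^2T\cdot(1+V_I)\big)$.*

Because the bound holds on every interval, an old surplus cannot hide a long stretch of losses.

### 3.5 Certificate Tracking with Multiple Trackers

The *strategy certificate* needs no predictor. It is defined on $X$ by
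$$\xi_t(u)=u,\qquad a_t(u)=\ell_{t-1}(u),\qquad e_t(u)=\ell_t(u)-\ell_{t-1}(u),\qquad \ell_0=0.\tag{4}$$

---

**Algorithm 2: Multiple Trackers**

**Initialize:** Tracker 0 is Algorithm 1 with certificate (3) and $\eta_0=1$. For $j\in1{:}K$, tracker $j$ is Algorithm 1 with certificate (4) and $\eta_j=2^{-j}$. Run Agg on the trackers with rates $\eta_j/8$. A superscript $j$ refers to tracker $j$.

**For** $t=1,\dots,T$:

1. Feed Agg the hints $\mu_t^j[a_t^j]$, and play $x_t=\sum_jq_{t,j}\,\mu_t^j[\xi_t^j]$.
2. Observe $\ell_t$, update every tracker, and feed Agg the errors $\mu_t^j[e_t^j]$.

---

**Theorem 4 (Performance of Algorithm 2).** *The following hold simultaneously for all sequences $\theta_t\in\Theta$ and $u_t\in X$, where $Q=\Gamma_d(1+\Pi(u))$.*

*(a) The bound of Theorem 3 holds for $I=1{:}T$.*

*(b) $\sum_t\big(f_t(x_t,y_t)-\varphi_t(u_t)\big)\le O(Q+\sqrt{QV_T})$.*

*(c) $R_T\le O(\Gamma_d+\sqrt{\Gamma_dTV_T})$.*

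*(d) $\sum_t\big(f_t(x_t,y_t)-f_t(u_t,y_t)\big)\le O(\sqrt{QT})$.*

For matrix games of fixed size, use (a) when $V_T\le1+P_T$. Otherwise use (b) with minimax strategies $u_t$. This gives
$$R_T\le\widetilde O\big(1+\min\{V_T,\sqrt{(1+P_T)V_T}\}\big),$$
which matches Theorem 2(a). Part (c) matches Theorem 2(c). By (d), the player also keeps the usual dynamic regret guarantee, up to $\sqrt d$ and logarithms, so it still exploits weak opponents.

### 3.6 Polynomial-Time Algorithms

Algorithm 1 takes time exponential in $D$. For matrix games, this can be avoided if $y_t$ is revealed after each round. The next algorithm bounds the current game from below using past loss vectors. It charges a price for relying on data from before each round $\tau$, and raises that price whenever such data are used.

---

**Algorithm 3: Pricing Old Observations**

**Initialize:** $B=\big\lceil\sqrt{n\log_2(1+T^3)}\big\rceil$ and $C=6B^3\lceil\ln T\rceil$.

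**For** $t=1,\dots,T$:

1. Set $w_{t,t}=1/T$, and set $r_{s,t}=\sum_{s<\tau\le t}w_{\tau,t}$ for $s<t$.
2. By linear programming, find a saddle point $(x_t;\alpha^t,\hat y_t)$ of
$$G_t(x;\alpha,y)=\sum_{s<t}\alpha_sx^\top g_s-\sum_{s<t}|\alpha_s|r_{s,t}-\Big\|y-\sum_{s<t}\alpha_sy_s\Big\|_1,$$
minimizing over $x\in\Delta_m$ and maximizing over $\|\alpha\|_1\le B$ and $y\in\Delta_n$.
3. Play $x_t$, and observe $y_t$ and $g_t=A_ty_t$.
4. For $2\le\tau\le t$, let $\Lambda_{\tau,t}=\sum_{s<\tau}|\alpha_s^t|$. Let $w_{\tau,t+1}$ be $w_{\tau,t}(1+\Lambda_{\tau,t}/(2C))$, rounded up to a multiple of $T^{-2}$.

---

**Theorem 5 (Performance of Algorithm 3).** *Algorithm 3 runs in polynomial time and guarantees $R_T\le O\big(n^{3/2}\log^{7/2}T\cdot(1+V_T)\big)$.*

When $y_t$ is hidden, the picture changes under the following assumption.

**Assumption 3.** There is a pseudorandom family of functions $\{0,1\}^k\to\{\pm1\}$, secure against polynomial-time distinguishers, whose members have Boolean formulas of size $k^{O(1)}$.

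Naor and Reingold [19] construct such families, in $\mathrm{TC}^0$, from the decisional Diffie–Hellman assumption or from the hardness of factoring.

**Theorem 6 (Computational Cost of a Hidden Opponent).** *Consider matrix games in which only $A_ty_t$ is observed.*

*(a) Given a bound $V$ with $V_T\le V\le2T$, a polynomial-time algorithm achieves $R_T\le\widetilde O(m+\sqrt{mTV})$.*

*(b) Under Assumption 3, for any constants $a,\varepsilon>0$, no randomized algorithm running in time polynomial in $m,n,T$ and its input length guarantees $\mathbb ER_T\le(mn)^aT^{1/2-\varepsilon}$ on all sequences with $V_T\le1$.*

On the same sequences, Theorem 3 gives $R_T\le\widetilde O(mn)$.

## 4 Conclusion

A lone player can secure the values of a drifting matrix game at a cost nearly proportional to the drift. This needs neither a joint update nor access to the payoff function, but it does need cancellation between rounds. Three questions remain open: the exact dependence on $m$ and $n$, the rate for unrestricted games when $d\ll\log T$, and the effect of noisy feedback.

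# Technical Appendix

In the lower bounds, we draw the sequence $(f_t,y_t)$ independently of the player. Averaging then gives a fixed sequence. To *freeze* play means to keep the current game and let Player 2 use a maximin strategy. Frozen rounds add no variation and contribute nonnegatively to $R_T$. We describe each column of a game as an affine function of $x$.

## A Proof of Theorem 1

Identify $\Delta_2$ with $[0,1]$. Column 1 is $-x$. Column 2 is $x$ in the *closed* game and $-x$ in the *open* game. The closed game has value $0$ and the open game has value $-1$.

Let $J=\lfloor V/4\rfloor$ and $L=\lfloor\sqrt{T/J}\rfloor\ge2$. Use $J$ epochs, each made of $L$ blocks of $L$ rounds. In each round, Player 2 independently plays column 2 with probability $1/L$, and column 1 otherwise.

Independently, mark one uniformly random block in each epoch. A block is open if it is marked and column 2 is never played in it. All other rounds are closed. Thus $V_T\le4J\le V$, and the player's observations do not depend on the marks.

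Fix a round $t$ in some block. With probability at least $(1-1/L)^L\ge1/4$, column 2 has not yet appeared in that block. Condition on such a history and on $x_t$.

- With probability $1/L$, column 2 is played now. The block is then closed, and the round contributes $x_t$.
- With probability at least $1/(4L)$, the block is open, and the round contributes $1-x_t$.

These events are disjoint, so the round contributes at least $1/(16L)$ in unconditional expectation. Hence $\mathbb ER_T^+\ge JL/16=\Omega(\sqrt{TV})$. ∎

## B Proof of Theorem 2

**Part (a).** Identify $\Delta_2$ isometrically with $[-1,1]$. Use $J=\min\{\lfloor1+P/2\rfloor,\lfloor V/2\rfloor\}$ blocks of length $L=\lfloor V/(2J)\rfloor$, and then freeze.

Draw independent uniform signs $s_t$. In each block, let $u\in\{\pm1\}$ minimize $u\sum_ts_t$, where the sum runs over the block. The columns in round $t$ are $s_tx$ and the constant $s_tu$. Player 2 plays the first column.

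Then $u$ is a minimax strategy and $v_t=s_tu$. Hence $P_T\le2(J-1)\le P$ and $V_T\le2JL\le V$. Since $\mathbb E[s_tx_t]=0$,
$$\mathbb ER_T\ge J\,\mathbb E|s_1+\dots+s_L|=\Omega(J\sqrt L)=\Omega(\sqrt{JV}).$$
This proves (a).

The remaining parts, and Theorem 6(b), share one construction. Let $H\le T$. For $r\in1{:}H$, fix affine functions $\alpha_r,\beta_r:X\to[-1,1]$. Let $\sigma\in\{\pm1\}^H$, and let $g:X\times\Delta_n\to[-1,1]$ be a game with affine columns. Both $\sigma$ and $g$ may be random. Assume that, for a fixed $c>0$:

- **(i)** There are $y^0,\dots,y^H\in\Delta_n$ with $g(\cdot,y^0)=0$ and $g(\cdot,y^r)=\beta_r-\sigma_r\alpha_r$.
- **(ii)** For each $r$, some $u^r\in X$ has $\max_yg(u^r,y)\le0$ and $\beta_r(u^r)\ge c$.

Put $\gamma=H/(2T)$, and draw independent Bernoulli$(\gamma)$ variables $\zeta_t$. A pointer $r$ starts at 1, and a round is *active* if $r\le H$. In an active round the game is $f_t=(g-\gamma\beta_r)/2$.

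If $\zeta_t=0$, Player 2 plays $y^0$. If $\zeta_t=1$, Player 2 plays $y^r$, we set $\tau_r=t$, and the pointer advances. Once $r>H$, play is frozen. Let $Z=\sum_r\sigma_r\alpha_r(x_{\tau_r})$, summed over the $r$ for which $\tau_r$ is defined.

**Lemma 3.** *This sequence satisfies $V_T\le\gamma\,|\{r<H:\beta_{r+1}\ne\beta_r\}|$ and $\mathbb ER_T\ge cH/8-\mathbb EZ/2$.*

*Proof.* Each change of $\beta_r$ moves the game by at most $\gamma$, which gives the first claim. In an active round, (i) and (ii) give
$$2f_t(x_t,y_t)=(\zeta_t-\gamma)\beta_r(x_t)-\zeta_t\sigma_r\alpha_r(x_t),\qquad v_t\le-\gamma c/2.$$
The term $(\zeta_t-\gamma)\beta_r(x_t)$ has conditional mean zero. By Markov's inequality, $\sum_t\zeta_t<H$ with probability at least $1/2$, and then all rounds are active. Thus $\mathbb ER_T\ge(\gamma c/2)(T/2)-\mathbb EZ/2$. ∎

Now let $N,k,q$ be positive integers with $q\ge8\ln N$ and $Nk\le T$. By Hoeffding's inequality, a Hamming ball of radius $q/4$ contains at most an $e^{-q/8}$ fraction of $\{0,1\}^q$. Greedy selection therefore gives $N$ words at pairwise distance at least $q/4$. Their graphs are sets $S_1,\dots,S_N\subset(1{:}q)\times\{0,1\}$ of size $q$, with pairwise intersections of size at most $3q/4$.

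Let $X=\Delta_{2q}\times[-1,1]^k$, with points $(z,\omega)$ and norm $\max\{\|z\|_1,\|\omega\|_\infty\}$. Order the $H=Nk$ indices $r=(j,i)$ lexicographically, and set
$$\beta_{(j,i)}=z(S_j)-\tfrac78,\qquad\alpha_{(j,i)}=\tfrac18\omega_i.$$
Let $\sigma$ be uniform. The columns of $g$ are $0$ and the functions $\beta_r-\sigma_r\alpha_r$. The resulting games satisfy Assumption 1, and (i) holds with fixed pure strategies.

For (ii), take $z$ uniform on $S_j$ and $\omega=(\sigma_{(j,1)},\dots,\sigma_{(j,k)})$. At this point the columns $(j,\cdot)$ vanish, every column $(j',\cdot)$ with $j'\ne j$ is at most $-\frac18+\frac18=0$, and $\beta_r=\frac18$.

Nothing observed before round $\tau_r$ depends on $\sigma_r$, so $\mathbb EZ=0$. Lemma 3 gives
$$\mathbb ER_T\ge Nk/64,\qquad V_T\le N^2k/(2T).\tag{5}$$

**Part (b).** Take $k=1$ and $q=\lceil8\ln n\rceil$. Using the $4q$ vertices of $X$ as rows turns the construction into a matrix game.

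Run $J=\lfloor V/2\rfloor$ independent copies, each with horizon $T'=\lfloor T/J\rfloor$ and $N=\min\{n-1,\lfloor\sqrt{T'}\rfloor\}$, and then freeze. Pad with zero columns if needed.

Each copy has variation at most $1/2$. Each transition between copies adds at most $1+\gamma\le3/2$. Hence $V_T\le V$, and $\mathbb ER_T\ge JN/64=\Omega(\min\{nV,\sqrt{TV}\})$.

**Part (c).** Take $q=\lceil8\ln T\rceil$, $k=d-2q\ge d/2$, and $N=\lfloor\sqrt{TV/k}\rfloor\ge1$. Then $Nk\le\sqrt{TVk}\le T$, and (5) gives the claim. ∎

## C Proof of Theorem 3

In (3), both $a_t$ and $e_t$ are 1-Lipschitz by Property 1, and $0\le e_t\le2$. Taking $x=\xi_t(\theta)$ in the definition of $e_t$ proves (2). Since $\ell_t$ is affine,
$$f_t(x_t,y_t)=\ell_t(x_t)=\mu_t[\ell_t\circ\xi_t]\le\mu_t[a_t+e_t].$$

Let $\varepsilon_t=\rho(f_t,h_t^{\theta_t})$. Then $|\psi_t^{\theta_t}-\varphi_t|\le\varepsilon_t$, so (1) gives
$$a_t(\theta_t)\le v_t+\varepsilon_t,\qquad0\le e_t(\theta_t)\le\varepsilon_t.\tag{6}$$
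Lemma 2 with $\eta=1$ proves the bound. For matrix games, take $\theta_t=A_t$. ∎

**Proof of Lemma 1.** Fix $i$, and let $\Psi(w)=\sum_jw_j/\lambda_j-(\ln w_i)/\lambda_i$. Since
$$w_{t,j}=q_{t,j}e^{\lambda_j(M_{t,j}-z_t)}\ge q_{t,j}\big(1+\lambda_j(M_{t,j}-z_t)\big),$$
we have
$$\Psi(q_t)-\Psi(w_t)\le\big(z_t-\langle q_t,M_t\rangle\big)+\big(M_{t,i}-z_t\big).$$
Using $-\ln(1-s)\le s+s^2$ for $|s|\le1/2$, we also have
$$\Psi(w_{t+1})-\Psi(q_t)\le-\langle q_t,E_t\rangle+\frac1{T\max_j\lambda_j}+E_{t,i}+\lambda_iE_{t,i}^2.$$

Add these inequalities over $I=\{t_1,\dots,t_2\}$. The terms $1/(T\max_j\lambda_j)$ total at most $1/\lambda_i$.

At all times, $w_{t,i}\ge\pi_i$ and $\sum_jw_{t,j}\le3/2+1/T\le2$. Under either hypothesis of the lemma, $\sum_jw_{t_1,j}/\lambda_j\le2/\lambda_i$. Therefore $\Psi(w_{t_1})-\Psi(w_{t_2+1})\le(2+\ln(2/\pi_i))/\lambda_i$, which completes the proof. ∎

**Proof of Lemma 2.** Put $c_t^k=a_t+e_t+\kappa_k|e_t|$.

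*One node.* Fix a node $\nu$ of level $k<K$. By maximality it has at least one child. It has at most $13^D$ children, because the open balls of radius $2^{-k-2}$ around them are disjoint and lie in a ball of radius $13\cdot2^{-k-2}$.

Its descendant leaves lie within $6\cdot2^{-k}$ of $\nu$. So $e_t$ varies by at most $o_k=24\cdot2^{-k}$ on them. By the choice of $b$, on these leaves
$$|e_t-b|\le o_k,\qquad|e_t|=|e_t-b|+|b|.$$
It follows that $M_{t,i}+E_{t,i}=\mu_t^i[c_t^k]-(b+\kappa_k|b|)$, where the subtracted term is the same for all children $i$. It also follows that $|E_{t,i}|\le2\min\{o_k,\mu_t^i[|e_t|]\}$.

Since $\lambda_k=\eta/(8Ko_k)$, we obtain $\lambda_k|E_{t,i}|\le1/4$ and
$$\lambda_kE_{t,i}^2\le\frac{\eta}{2K}\mu_t^i[|e_t|]=(\kappa_{k+1}-\kappa_k)\,\mu_t^i[|e_t|].$$
Lemma 1 now gives, for every interval $J$ and every child $i$,
$$\sum_{t\in J}\mu_t^\nu[c_t^k]\le\sum_{t\in J}\mu_t^i[c_t^{k+1}]+2^{-k}U,\qquad U=\frac{192K}{\eta}\big(3+\ln(2\cdot13^DT)\big).\tag{7}$$

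*Following the path.* Let $s_t$ be the length of the path $\theta$ from the start of $I$ to round $t$. The only level-0 block is $I$, represented by the root. For $k\ge1$, the level-$k$ blocks are the maximal subintervals of $I$ on which $\lfloor2^ks_t\rfloor$ is constant. These partitions are nested, and level $k$ has at most $1+2^k\Pi_I(\theta)$ blocks.

For $k\ge1$, represent each level-$k$ block by a level-$k$ node within $2^{-k}$ of the block's first $\theta_t$. At every level $k\ge0$, each $\theta_t$ is then within $2\cdot2^{-k}$ of the representative of its block. The representative of a sub-block is thus within $2^{-k-1}+2\cdot2^{-k}\le3\cdot2^{-k}$ of the representative of the block, so it is a child of that node.

For $k=0,\dots,K-1$, apply (7) on every level-$(k+1)$ block and add the results. Let $\nu_t$ be the leaf representing round $t$. Then
$$\sum_{t\in I}\mu_t[c_t^0]\le\sum_{t\in I}c_t^K(\nu_t)+U\sum_{k=0}^{K-1}2^{-k}\big(1+2^{k+1}\Pi_I(\theta)\big).$$
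The last term is at most $2U(1+K\Pi_I(\theta))$. Finally, $c_t^K$ is 5-Lipschitz, so replacing each $\nu_t$ by $\theta_t$ costs at most $10\cdot2^{-K}T\le10$ in total. ∎

## D Proof of Theorem 4

By (1) and Assumption 2, (4) is a certificate. Let $M_t,E_t$ be the inputs of the top-level Agg. By (2), $f_t(x_t,y_t)\le\langle q_t,M_t+E_t\rangle$.

Since $|e_t^j|\le4$, we have $\frac{\eta_j}8|E_{t,j}|\le\frac12$ and $\frac{\eta_j}{8}E_{t,j}^2\le\frac{\eta_j}2\mu_t^j[|e_t^j|]$. Also $\ln(2/\pi_j)=O(K)$. Lemma 1 gives, for every $j$,
$$\sum_tf_t(x_t,y_t)\le\sum_t\mu_t^j\Big[a_t^j+e_t^j+\frac{\eta_j}2|e_t^j|\Big]+O(K/\eta_j).$$

For $j=0$, Lemma 2 and (6) prove **(a)**. For $j\ge1$, Lemma 2 gives
$$\sum_tf_t(x_t,y_t)\le\sum_t\ell_t(u_t)+\eta_j\sum_t|\ell_t(u_t)-\ell_{t-1}(u_t)|+O(Q/\eta_j).\tag{8}$$

**Part (b).** Let $b_t=\varphi_t(u_t)-\ell_t(u_t)\ge0$. For $t\ge2$,
$$|\ell_t(u_t)-\ell_{t-1}(u_t)|\le b_t+b_{t-1}+\rho(f_t,f_{t-1})+2\|u_t-u_{t-1}\|.$$
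The term for $t=1$ is at most 3. Substitute this and $\ell_t(u_t)=\varphi_t(u_t)-b_t$ into (8). Each $b_t$ then has coefficient at most $2\eta_j-1\le0$. Hence
$$\sum_t\big(f_t(x_t,y_t)-\varphi_t(u_t)\big)\le\eta_jV_T+O(Q/\eta_j).$$
Because $V_T\le2T$, some $\eta_j$ is within a factor 2 of $\min\{1/2,\sqrt{Q/V_T}\}$. This proves (b).

**Part (c).** If $V_T=0$, apply (b) to a fixed minimax strategy. Otherwise let $\varepsilon=\sqrt{\Gamma_dV_T/T}$, and partition the rounds into blocks according to $\lfloor V_{1:t}/\varepsilon\rfloor$. On each block, let $u_t$ be a minimax strategy of the block's first game.

Then $\varphi_t(u_t)\le v_t+2\varepsilon$ and $\Pi(u)\le2V_T/\varepsilon$. By (b) and $\sqrt{QV_T}\le Q+V_T$,
$$R_T\le2\varepsilon T+O\big(\Gamma_d(1+V_T/\varepsilon)+V_T\big)=O\big(\Gamma_d+\sqrt{\Gamma_dTV_T}\big).$$

**Part (d).** By (1) and (8), the left side is at most $4\eta_jT+O(Q/\eta_j)$. If $Q\le T$, choose $\eta_j$ within a factor 2 of $\sqrt{Q/T}$. Otherwise use the trivial bound $2T$. ∎

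## E Proof of Theorem 5

The function $G_t$ is affine in $x$, and concave and piecewise linear in $(\alpha,y)$. So a saddle point exists and can be found by linear programming. Since $\Lambda_{\tau,t}\le B\le C$, the rounded prices have $O(T)$ bits. The algorithm therefore runs in polynomial time.

Let $\rho_\tau=\rho(f_\tau,f_{\tau-1})$, $V(s,t)=\sum_{s<\tau\le t}\rho_\tau$, and $w_\tau=w_{\tau,T+1}$. All sums over $\tau$ start at 2. From
$$A_ty-\sum_s\alpha_sg_s=A_t\Big(y-\sum_s\alpha_sy_s\Big)+\sum_s\alpha_s(A_t-A_s)y_s,$$
we get, for all $x\in\Delta_m$,
$$\Big|x^\top A_ty-\sum_s\alpha_sx^\top g_s\Big|\le\sum_s|\alpha_s|V(s,t)+\Big\|y-\sum_s\alpha_sy_s\Big\|_1.\tag{9}$$

Let $\hat v_t$ be the value of $G_t$, and let $u_t$ be a minimax strategy of $A_t$. By (9),
$$\hat v_t\le G_t(u_t;\alpha^t,\hat y_t)\le v_t+\sum_{\tau\le t}\Lambda_{\tau,t}(\rho_\tau-w_{\tau,t}).\tag{10}$$

On the other hand, $\hat v_t\ge G_t(x_t;\alpha,y_t)$ for every feasible $\alpha$. Prices never decrease, so with $W(s,t)=\sum_{s<\tau\le t}(\rho_\tau+w_\tau)$, inequality (9) gives
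$$x_t^\top A_ty_t-\hat v_t\le S_t:=\min_{\|\alpha\|_1\le B}\Big\{\sum_{s<t}|\alpha_s|W(s,t)+2\Big\|y_t-\sum_{s<t}\alpha_sy_s\Big\|_1\Big\}.\tag{11}$$

The price update, together with $\ln(1+s)\ge s/2$ on $[0,1]$, implies
$$\sum_{t\ge\tau}\Lambda_{\tau,t}w_{\tau,t}\ge2C(w_\tau-2/T),\qquad\sum_{t\ge\tau}\Lambda_{\tau,t}\le4C\ln(Tw_\tau).$$
Sum (10) and (11) over $t$, and apply Lemma 4 below:
$$R_T\le C\Big(1+V_T+\sum_\tau w_\tau\Big)+C\sum_\tau\Big(4\rho_\tau\ln(Tw_\tau)-2w_\tau+\frac4T\Big).$$

Since $\ln(Tw)\le\ln(8T)+w/8$ and $\rho_\tau\le2$, we have $4\rho_\tau\ln(Tw_\tau)\le4\rho_\tau\ln(8T)+w_\tau$. All prices cancel, leaving
$$R_T\le C\big(5+V_T+4V_T\ln(8T)\big).\qquad∎$$

**Lemma 4.** $\sum_tS_t\le C(1+W(1,T))$.

*Proof.* We apply the determinant argument of [1] at every scale. Write $W=W(1,T)$ and fix $\varepsilon>0$. Partition the rounds according to $\lfloor W(1,t)/\varepsilon\rfloor$. There are at most $1+W/\varepsilon$ blocks, and $W(s,t)\le\varepsilon$ within each.

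Start each block with $\Sigma=\delta\,\mathrm{Id}$, where $\delta=1/(nT^2)$. Call round $t$ *new* if $y_t^\top\Sigma^{-1}y_t>1$, and in that case add $y_ty_t^\top$ to $\Sigma$. Each new round at least doubles $\det\Sigma$. The trace bound gives $\det\Sigma\le\delta^n(1+T^3)^n$. So each block has at most $B^2$ new rounds.

Suppose $t$ is not new. Put $\alpha_s=y_s^\top\Sigma^{-1}y_t$ for the earlier new rounds $s$ of its block, and $\alpha_s=0$ otherwise. The residual $p=y_t-\sum_s\alpha_sy_s$ equals $\delta\Sigma^{-1}y_t$, and
$$\|\alpha\|_2^2+\|p\|_2^2/\delta=y_t^\top\Sigma^{-1}y_t\le1.$$
Hence $\|\alpha\|_1\le B$ and $\|p\|_1\le1/T$. This gives $S_t\le B\varepsilon+2/T$.

For $z\ge4/T$, take $\varepsilon=z/(2B)$. Then at most $B^2(1+2BW/z)$ rounds have $S_t>z$. Taking $\alpha=0$ shows that $S_t\le2$ always. Therefore
$$\sum_tS_t\le4+\int_{4/T}^2B^2\Big(1+\frac{2BW}z\Big)dz\le4+2B^2+2B^3W\ln T\le C(1+W).\qquad∎$$

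## F Proof of Theorem 6

**Part (a).** Restart the following optimistic follow-the-regularized-leader rule every $L$ rounds. Number the rounds of a block from 1, and put $g_0=0$ and $\delta_t=g_t-g_{t-1}$. Define
$$F_t(x)=\|x\|_2^2+\sum_{s\le t}\Big(g_s^\top x+\tfrac18(\delta_s^\top x)^2\Big),\qquad x_t=\arg\min_{x\in\Delta_m}\big\{F_{t-1}(x)+g_{t-1}^\top x\big\}.$$
Each step is a convex quadratic program.

Let $\Sigma_t=\mathrm{Id}+\frac18\sum_{s\le t}\delta_s\delta_s^\top$. By the optimality of $x_t$ and the bound $|\delta_t^\top x_t|\le2$, every $x\in\Delta_m$ satisfies
$$F_t(x)-F_t(x_t)\ge\big(1+\tfrac14\delta_t^\top x_t\big)\delta_t^\top(x-x_t)+\|x-x_t\|_{\Sigma_t}^2\ge-\delta_t^\top\Sigma_t^{-1}\delta_t.$$
Also, $F_t(x_t)\ge\min F_{t-1}+g_t^\top x_t$ and $\delta_t^\top\Sigma_t^{-1}\delta_t\le8\ln(\det\Sigma_t/\det\Sigma_{t-1})$. Telescoping over a block of length $L'\le L$ gives, for every $u\in\Delta_m$,
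$$\sum_tg_t^\top x_t\le F_{L'}(u)+8m\ln(1+T).$$

Let $u$ be a minimax strategy of the block's first game. Put $\bar v=\max_tg_t^\top u$ and $b_t=\bar v-g_t^\top u\in[0,2]$. For $t\ge2$, we have $(\delta_t^\top u)^2\le2(b_t+b_{t-1})$. Hence $F_{L'}(u)\le L'\bar v+2$.

Moreover, $\bar v\le v_t+2V_I$ throughout the block $I$. Summing over blocks gives $R_T\le O(\lceil T/L\rceil m\log T)+2LV$. Take $L=\min\{T,\lceil\sqrt{mT/V}\rceil\}$.

**Part (b).** Draw $F:\{0,1\}^k\to\{\pm1\}$ from the pseudorandom family. For some polynomial $s=s(k)$, the predicates $F=+1$ and $F=-1$ have formulas $\Phi_+$ and $\Phi_-$ with at most $s$ nodes each. We take them to have binary AND and OR gates, with literals at the leaves.

*The game.* Use $m=2s+2k$ rows: one for each literal and one for each node, padded with zero rows. The two output nodes occupy fixed rows, with coordinates $x_+$ and $x_-$. The columns of $g$ are:

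- the zero column, and $-x_l$ for each literal $l$;
- $x_p-x_l$ for each leaf $p$ labeled $l$;
- $x_p-x_{p'}$ and $x_p-x_{p''}$ for each gate $p=p'\wedge p''$;
- $x_p-x_{p'}-x_{p''}$ for each gate $p=p'\vee p''$.

Pad with zero columns to reach $n=4s+2k+1$.

Let $H$ be a power of two in $[k^b,2k^b)$, for a constant $b$ chosen below, and let $T=H^2$. For large $k$, let $\omega_1,\dots,\omega_H$ be the first $H$ strings of $\{0,1\}^k$. Put $\sigma_r=F(\omega_r)$, and let $L_r$ be the set of $k$ literals that are false at $\omega_r$. With $S=s(k+1)$, define
$$\alpha_r=\frac{x_+-x_-}{2S},\qquad\beta_r=\frac1S\Big(\frac{x_++x_-}2-s\sum_{l\in L_r}x_l\Big).$$
These functions do not depend on $F$. We now verify conditions (i) and (ii) of Appendix B.

*Condition (i).* Suppose node $p$ is false at $\omega_r$ and its subformula has $s_p$ nodes. Then some sum of at most $s_p$ columns equals $x_p-\sum_{l\in L_r}n_lx_l$, for integers $n_l\ge0$ with $\sum_ln_l\le s_p$. This follows by induction, using one false child at an AND gate and both children at an OR gate.

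Apply this to the output of $\Phi_{-\sigma_r}$, which is false. For each $l\in L_r$, add $s-n_l$ copies of the column $-x_l$. Then add zero columns until there are exactly $S$ summands. Their average is
$$\frac1S\Big(x_{-\sigma_r}-s\sum_{l\in L_r}x_l\Big)=\beta_r-\sigma_r\alpha_r.$$

*Condition (ii).* Let $u^r$ be uniform on the nodes and literals that are true at $\omega_r$. Every column is nonpositive at $u^r$, and $\beta_r(u^r)\ge c:=1/(2Sm)$.

Lemma 3 now gives $V_T\le H^2/(2T)=1/2$ and
$$\mathbb ER_T\ge\frac H{16Sm}-\frac{\mathbb EZ}2.$$

*Bounding $\mathbb EZ$.* In an active round, the loss vector is $\frac12\big((\zeta_t-\gamma)\beta_r-\zeta_t\sigma_r\alpha_r\big)$. So a distinguisher with oracle access to $F$ can simulate all active rounds, and compute $Z\in[-H,H]$, in polynomial time. It enforces the player's time bound and replaces any invalid output by a fixed strategy. It then accepts with probability $(1+Z/H)/2$, up to negligible rounding.

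If the oracle is a uniformly random function, then $\sigma_r$ is independent of $x_{\tau_r}$, so $\mathbb EZ=0$. By Assumption 3, $|\mathbb EZ|=o(1)$ for the pseudorandom family as $k\to\infty$.

Hence $\mathbb ER_T\ge H/(16Sm)-o(1)$. The quantities $S,m,n$ are polynomials in $k$ that do not depend on $b$. For a sufficiently large constant $b$ and all large $k$, this lower bound exceeds $(mn)^aH^{1-2\varepsilon}=(mn)^aT^{1/2-\varepsilon}$. ∎
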